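\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}\,}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\V}{{\cal V}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\R}{{\mathbb R}}

\begin{document}
\begin{center}
{\large\bf The threefold way for determinants of random matrices\\
with independent, identically distributed centred blocks.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} A large random matrix is built from independent,
identically distributed real square blocks of fixed size, with mean zero and
finite moments of all orders. Inside a block the entries may depend on each
other in any way. We show that either the determinant vanishes identically, or
its absolute value behaves as a product of powers of independent real, complex
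and quaternion gaussian determinants: the ratio of the moments of any fixed
order $s>0$ tends to the exponential of an explicit quadratic polynomial in
$s$. We also obtain a central limit theorem, a local limit theorem, and the
probability law up to an error which is a negative power of the size. One
application gives the joint moments of the determinants of a quaternion matrix
and of its transpose.

\section{Introduction and results.}

Let $\xi$ be a random real $d\times d$ matrix with $\E\xi=0$ and with all
moments finite. Let $A$ be the $nd\times nd$ matrix whose $n^2$ blocks are
independent copies of $\xi$. The law of $\xi$ is fixed and may be discrete.
Matrices with complex, quaternion or octonion elements are of this form, with
$d=2,4,8$. So are all sums $\sum_k B_k\otimes X_k$ with fixed matrices $B_k$
and independent gaussian matrices $X_k$. Our aim is the law of $|\det A|$ for
large $n$.

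For standard gaussian real, complex and quaternion elements the Mellin
transform of the determinant is a product of gamma functions, and its density
is a Meijer G-function. Cicuta and Mehta \cite{CM} derived the three cases
together. For other real scalar entries the fourth moment is classical
\cite{NRR}, and the sixth was completed recently \cite{BLP}. The logarithm of
the determinant is then asymptotically normal \cite{Gi,NV,BPZ}; see
\cite{LSSX} for heavier tails and \cite{CGX} for pencils of two matrices. For
blocks with dependent entries, Mai and Speicher \cite{MS} computed the
Fuglede--Kadison determinant of the limiting operator. We know of no result on
the fluctuations of $\det A$ for general blocks. We shall see that the three
laws of \cite{CM} suffice to describe them.

The method has two parts. The first is algebraic, and produces the three fields
from Schur's lemma, as in Dyson's classification \cite{Dy}. In the second we
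write the determinant as a product of successive heights, following Girko
\cite{Gi}, and compare the last rows with gaussian ones, as in \cite{TV,NV}.
The new point is that the projector orthogonal to the first rows enters through
a fixed number of quadratic statistics. These obey a closed Riccati equation,
and the algebraic reduction supplies exactly the condition needed to control it.

Some definitions are needed. Let $\V$ be the linear span of the support of
$\xi$. For a subspace $U\subset\R^d$, let $\V U$ be the span of its images under
the elements of $\V$. If $\dim\V U<\dim U$ for some $U$, then $A$ maps $U^n$ into
a space of smaller dimension and $\det A=0$. {\it We exclude this case from now
on.} Call $\xi$ irreducible if $\dim\V U>\dim U$ for every $U$ other than $0$
and $\R^d$. Call two random matrices equivalent if $\xi'=L\xi R$ almost surely,
with fixed invertible $L$ and $R$.

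In section 2 we show that $\xi$ is equivalent to a block triangular matrix
$L\xi R$ of the following kind. Its diagonal blocks are irreducible, pairwise
inequivalent matrices $\xi_1,\dots,\xi_r$, where $\xi_a$ has size $d_a$, is
repeated $\mu_a$ times, and satisfies
\begin{equation}
\E\xi_a\xi_a^T=\E\xi_a^T\xi_a=1. \label{bal}
\end{equation}
The fixed matrices commuting with $\xi_a$ form a field $\F_a$ of real dimension
$\beta_a=1,2$ or $4$. Thus $\xi_a$ is the real form of a real, complex or
quaternion matrix. The $\xi_a$ are in general dependent. If $D_a$ is the absolute
value of the determinant of the real $nd_a\times nd_a$ matrix built from
$\xi_a$, then
\begin{equation}
|\det A|=\gamma^n\prod_a D_a^{\mu_a},\qquad \gamma=|\det L\,\det R|^{-1}.
\label{fac}
\end{equation}

Let $G_1,\dots,G_r$ be independent gaussian matrices, $G_a$ being of order
$nd_a/\beta_a$ over $\F_a$, with independent real components of variance
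$1/d_a$. Let $D_a^0$ be the absolute determinant of the real form of $G_a$. It
is the power $\beta_a$ of the product of the singular values, so that \cite{CM}
\begin{equation}
M_a(s)=\E(D_a^0)^s=\prod_{j=1}^{nd_a/\beta_a}
\Big(\frac2{d_a}\Big)^{\beta_as/2}\,
\frac{\Gamma(\beta_a(j+s)/2)}{\Gamma(\beta_aj/2)}. \label{M}
\end{equation}

On $d_a\times d_b$ matrices, with the scalar product $(B,B')=\tr B^TB'$ and the
norm $|B|$, consider the linear map
\begin{equation}
K_{ab}B=\E\xi_aB\xi_b^T .
\end{equation}
Put $\Lambda_{ab}=K_{ab}^*K_{ab}$, restricted when $a=b$ to the orthogonal
complement of $\F_a$. We shall see that its eigenvalues lie in $[0,1)$. Write
$\tau$ for the map $B\mapsto B^T$ and $\Tr$ for the trace of such maps. Let
$(g_a)$ be a centred gaussian family with the same joint covariance as
$(\xi_a)$, and put
\[
\kappa_{ab}=\E|\xi_a|^2|\xi_b|^2-\E|g_a|^2|g_b|^2,\qquad
\kappa'_a=\E\tr(\xi_a\xi_a^T)^2-\E\tr(g_ag_a^T)^2,
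\]
\begin{equation}
q(s)=\sum_{a,b}\frac{s_as_b}8\Big[\kappa_{ab}-2\,\Tr\log(1-\Lambda_{ab})\Big]
-\sum_a\frac{s_a}4\Big[\kappa'_a-\Tr\,\tau\log(1-\Lambda_{aa})\Big].
\label{q}
\end{equation}
Our main result is the following. We use the convention $0^s=0$ for every $s$.

\medskip\noindent{\bf Theorem.} {\it For every $\sigma_0>0$ there are $c,C>0$,
depending on $\sigma_0$ and on the law of $\xi$, such that for
$0\le{\rm Re}\,s_a\le\sigma_0$ and $|{\rm Im}\,s_a|\le n^c$,}
\begin{equation}
\Big|\,\E\prod_aD_a^{s_a}-e^{q(s)}\prod_aM_a(s_a)\Big|
\le Cn^{-c}\prod_aM_a({\rm Re}\,s_a). \label{main}
\end{equation}

To state the consequences, put
\[
\ell=\log|\det A|,\qquad \ell_0=n\log\gamma+\sum_a\mu_a\log D_a^0,\qquad
V=\frac12\sum_a\beta_a\mu_a^2\,\log n,
\]
and $\hat q(s)=q(\mu_1s,\dots,\mu_rs)=us+vs^2/2$.

(i) {\it Moments.} For each fixed $s>0$,
\begin{equation}
\E|\det A|^s=e^{\hat q(s)}\,\gamma^{ns}\prod_aM_a(\mu_as)\,\big(1+O(n^{-c})\big).
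\label{mom}
\end{equation}

(ii) {\it Central limit theorem.} The variable
\begin{equation}
V^{-1/2}\Big[\ell-n\log\gamma-\frac{nd}2\log\frac ne
-\frac14\sum_a\mu_a(\beta_a-2)\log n\Big] \label{clt}
\end{equation}
tends in law to a standard normal one. In particular $[\det(A^TA/n)]^{1/nd}$
tends in probability to $\gamma^{2/d}/e$, which extends the limit $1/e$ of
\cite{CM}.

(iii) {\it Local limit theorem.} Fix $\sigma_0>0$ and a bounded interval $J$ of
positive length. Uniformly for $x=\E\ell_0+\sigma V$ with
$-\sigma_0V^{-1/2}\le\sigma\le\sigma_0$,
\begin{equation}
\frac{{\rm Prob}(\ell\in x+J)}{{\rm Prob}(\ell_0\in x+J)}=e^{\hat q(\sigma)}+o(1).
\label{loc}
\end{equation}

(iv) {\it The whole law.} Let $Z$ and $Z'$ be normal variables, independent of
the rest, with means $0$ and $u$ and variances $\max(-v,0)$ and $\max(v,0)$. For
some $c>0$,
\begin{equation}
\sup_x\big|{\rm Prob}(\ell+Z\le x)-{\rm Prob}(\ell_0+Z'\le x)\big|=O(n^{-c}).
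\label{kol}
\end{equation}
If the law of $\xi$ dominates a positive multiple of Lebesgue measure on some
ball of $\V$, a bound $O(n^{-c})$ holds also in total variation.

\medskip
Here are three examples, with fixed $s,t>0$. For real scalar entries of variance
one and fourth moment $m_4$, the ratio of $\E|\det A|^s$ to its gaussian value
tends to
\begin{equation}
\exp\big[(m_4-3)\,s(s-2)/8\big], \label{ex1}
\end{equation}
in agreement with \cite{NRR,BLP} at $s=4$ and $6$.

Next, as noted in \cite{CM}, a quaternion matrix $H$ and its transpose have in
general different Dieudonn\'e determinants. Let the elements of $H$ be independent
copies of $h$, whose four components are centred, uncorrelated, of variance
$1/4$ and have all moments. Put $\kappa=\E|h|^4-3/2$, and let $G$ be the
gaussian matrix with the same covariance. Then
\begin{equation}
\frac{\E(\det H)^s(\det H^T)^t}{\E(\det G)^s\;\E(\det G)^t}\longrightarrow
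\Big(\frac43\Big)^{st/2}e^{\kappa(s+t)(s+t-2)/8}. \label{ex2}
\end{equation}

Finally, let $\xi$ be left multiplication by an octonion with independent centred
gaussian components of variance $1/8$. No class $\beta=8$ appears. The matrix $A$
is in the real class, and the ratio of $\E|\det A|^s$ to the moment (\ref{M}) of a
real gaussian matrix of order $8n$ tends to
\begin{equation}
(4/3)^{7s(s+1)}. \label{ex3}
\end{equation}

Section 3 collects what we need on gaussian matrices, section 4 proves the
theorem, and section 5 derives (i)--(iv) and the examples. The content of
section 2 is essentially known, as stability of quiver representations \cite{Ki}
and operator scaling \cite{Gu}; we prove it because we need it over the reals.
For scalar entries, moments of $|\det(A-z)|$ have also been studied by dynamical
methods \cite{CL}, and we claim no priority for the special case (\ref{ex1}).
Negative moments, blocks with non-zero mean and hermitian matrices are not
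treated.

\section{Reduction to real, complex and quaternion blocks.}

Take a minimal non-zero subspace $U$ with $\dim\V U=\dim U$. In bases adapted to
$U$ and $\V U$ the matrix $\xi$ is block triangular. The block $U\to\V U$ is
irreducible. The other diagonal block shrinks no subspace, since otherwise $\xi$
would shrink the preimage of that subspace. By induction all diagonal blocks can
be made irreducible.

Let now $\xi$ be irreducible. For positive definite $Y$ put $W=\E\xi Y\xi^T$,
and let $y_1\ge\dots\ge y_d$ and $w_1\ge\dots\ge w_d$ be the eigenvalues of $Y$
and $W$. If $P$ projects on a subspace of dimension $i$, $0<i<d$, then
$\E\xi P\xi^T$ has rank at least $i+1$. By compactness its $(i+1)$-th eigenvalue
is at least a constant $c>0$. Hence $w_{i+1}\ge cy_i$, and also $w_1\ge cy_1$, so
\[
\det W/\det Y\ge c^d\,y_1/y_d .
\]
This ratio is homogeneous of degree zero, and therefore attains its minimum,
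which is the capacity of \cite{Gu}. At the minimum $\E\xi^TW^{-1}\xi=Y^{-1}$.
Thus $W^{-1/2}\xi Y^{1/2}$ satisfies (\ref{bal}). We choose one such
representative in each equivalence class of diagonal blocks.

For two representatives and $B'=K_{ab}B$, equation (\ref{bal}) gives
\begin{equation}
\E|\xi_aB-B'\xi_b|^2=|B|^2-|B'|^2 .
\end{equation}
So $K_{ab}$ is a contraction, and it preserves the norm of $B$ exactly when
\begin{equation}
\xi_aB=B'\xi_b\quad\mbox{almost surely} \label{int}
\end{equation}
for some fixed $B'$, which must then equal $K_{ab}B$. In that case $\xi_b$ maps
$\ker B$ into $\ker B'$, and $\xi_a$ maps the range of $B$ into that of $B'$. Hence
$\dim\ker B\le\dim\ker B'$ and ${\rm rank}\,B\le{\rm rank}\,B'$, and both must be
equalities. By irreducibility, either $B=0$ or both $B$ and $B'$ are invertible.
For $a\ne b$ the second case is excluded, so $K_{ab}$ has norm less than one.

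For $a=b$ the solutions $B$ of (\ref{int}) form a real division algebra $\F_a$.
By the theorem of Frobenius it is the field of real numbers, complex numbers or
quaternions. It is closed under transposition, because $K_{aa}$ commutes with
$\tau$. A symmetric element minus one of its eigenvalues is singular, hence zero.
So the symmetric elements are scalars, and transposition is the conjugation of
$\F_a$.

The maps $B\mapsto B$ and $B\mapsto B'$ are thus two representations of $\F_a$ on
$\R^{d_a}$ in which the elements of norm one act orthogonally. Matching
orthonormal bases over $\F_a$, we find an orthogonal $O$ with $B'=O^TBO$. After
replacing $\xi_a$ by $O\xi_a$ we have $B'=B$, and $\F_a$ is the set of matrices
commuting with $\xi_a$. This proves the statements leading to (\ref{fac}).
Moreover $K_{aa}$ and $K_{aa}^*$ are the identity on $\F_a$. They preserve its
orthogonal complement and have norm less than one there.

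\section{Gaussian matrices.}

The $D_a$ depend only on the diagonal blocks. In this section and the next we
therefore take $\xi=\xi_1\oplus\dots\oplus\xi_r$ and $d=\sum d_a$. Put
\[
\Z=\F_1\oplus\dots\oplus\F_r,\qquad KB=\E\xi B\xi^T,
\]
and let $\Lambda$ be the restriction of $K^*K$ to $\Z^\perp$. It is the direct
sum of the $\Lambda_{ab}$. Fix $\lambda\in[1/2,1)$ with $\Lambda\le\lambda$. When
a $d\times d$ matrix acts on $\R^{nd}$, it is understood to be repeated $n$ times
along the diagonal.

We expose the block rows of $A$ one at a time, and index the steps by the number
$m=n,\dots,1$ of block rows not yet exposed. Let $P=P_m$ be the projector
orthogonal to the exposed rows, and let $X$ be the next block row, of size
$d\times nd$. The matrix $S=XPX^T$ is block diagonal, with blocks $S_a$.
Orthogonalisation of the rows gives $D_a^2=\prod_m\det S_a$, that is
\begin{equation}
\prod_aD_a^{s_a}=(n!)^{\sum d_as_a/2}\prod_{m=1}^n\varphi_m,\qquad
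\varphi_m=\prod_a\det(S_a/m)^{s_a/2}. \label{prod}
\end{equation}
Call a step regular if $S$ is invertible. The projector $P$ commutes with $\Z$.
As long as all earlier steps are regular, it has rank $md_a$ on the $a$-th
summand.

The matrices $G_a$ correspond to a gaussian block $\xi^0$ which also satisfies
(\ref{bal}). Its law is invariant under the unitary groups of the $\F_a$, acting
on either side, and the commutant of these groups is $\Z$. So its map $K^0$ is the
orthogonal projection on $\Z$.

Let $X^0$ be a block row of copies of $\xi^0$, and let $P$ be any projector with
the two properties above. For $S^0=X^0PX^{0T}$, the same invariance shows that
$\det S_a^0$ is a product of independent factors
\begin{equation}
\big(\chi^2_{md_a-\beta_ai}/d_a\big)^{\beta_a},\qquad 0\le i<d_a/\beta_a .
\label{chi}
\end{equation}
The corresponding mean $\varphi^0_m(s)$ of $\varphi_m$ therefore does not depend
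on $P$, and
\begin{equation}
\prod_aM_a(s_a)=(n!)^{\sum d_as_a/2}\prod_{m=1}^n\varphi^0_m(s). \label{prod0}
\end{equation}
For bounded real $s_a\ge0$, the numbers $\varphi^0_m$ are bounded away from zero
and equal $1+O(1/m)$. From (\ref{chi}) we also have
${\rm Prob}(\det(S^0/m)\le\eta)\le C\eta^c$, uniformly in $m$.

Finally, let $\psi=\Gamma'/\Gamma$. Insert in (\ref{M}) the expansions
\[
\log\frac{\Gamma(z+h)}{\Gamma(z)}=h\psi(z)+\frac{h^2}{2z}+O(z^{-2}),\qquad
\psi(z)=\log z-\frac1{2z}+O(z^{-2}).
\]
One finds that $\E\ell_0$ differs by $O(1)$ from the quantity subtracted in
(\ref{clt}), and that
\begin{equation}
\E e^{s(\ell_0-{\rm E}\ell_0)}=e^{Vs^2/2}\big(\Psi(s)+o(1)\big) \label{modg}
\end{equation}
locally uniformly in ${\rm Re}\,s\ge0$. Here $\Psi$ is continuous, has no zeros,
and $\Psi(0)=1$. Such expansions are studied in detail in \cite{DHR}.

\section{Large $n$ for non-gaussian matrices.}

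Put $m_1=\lfloor n^\varepsilon\rfloor$, where $\varepsilon>0$ is small and will be
fixed later. Until the last paragraph of this section, expectations are
conditional on the exposed rows and all earlier steps are supposed regular.

We write $Y=O_*(y)$ if $\E|Y|^p\le C_py^p$ for every $p$. A {\it noise of size}
$y$ is a variable $O_*(y)$ with mean zero. An event is {\it overwhelming} if its
complement has probability $O(n^{-p})$ for every $p$. The norm $|\cdot|$ is the
Hilbert--Schmidt norm, and $\|\cdot\|$ is the operator norm.

Let $M$ be an $nd\times nd$ matrix, with blocks $M_{jk}$, determined by the
exposed rows. The usual moment bound for quadratic forms, obtained by applying
Burkholder's inequality twice, reads
\begin{equation}
XMX^T=K\Big(\sum_jM_{jj}\Big)+\mbox{noise of size }|M| . \label{quad}
\end{equation}
In particular $\tr S_a/(md_a)$ is $1$ plus a noise of size $m^{-1/2}$. Since
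$\det(S_a/m)\le(\tr S_a/md_a)^{d_a}$, H\"older's inequality and Taylor's formula
give
\begin{equation}
\E|\varphi_m|^2\le1+C/m . \label{apr}
\end{equation}
Every partial product of the $\varphi_m$, started at $m=n$, thus has second moment
at most $n^C$.

\medskip\noindent{\bf The projector.} Put $\alpha=m/n$ and define
\begin{equation}
Q=\frac1m\sum_jP_{jj},\qquad TB=\frac1m\sum_{j,k}P_{jk}BP_{kj},\qquad \delta=Q-1 .
\end{equation}
The matrix $Q$ is symmetric and its $a$-th block has trace $d_a$, so
$\delta\in\Z^\perp$. The map $T$ is symmetric, with
\[
0\le(B,TB)=|PBP|^2/m\le\|Q\|\,|B|^2 .
\]
It satisfies $TB=QB$ for $B\in\Z$. Its matrix elements between $\Z$ and $\Z^\perp$
are therefore $O(|\delta|)$. Let $T^\circ$ be its compression to $\Z^\perp$, and put
\begin{equation}
\bar T=\alpha\,(1-\Lambda+\alpha\Lambda)^{-1},\qquad
\theta=(1+\lambda)/2\ge3/4 .
\end{equation}

We claim that, with overwhelming probability, all steps with $m>m_1$ are regular
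and, for all $m\ge m_1$ and all $j$,
\begin{equation}
|\delta|\le m^{-\theta},\qquad |T^\circ-\bar T|\le m^{-\lambda},\qquad
P_{jj}=\alpha\big(1+O(m^{-1/3})\big). \label{good}
\end{equation}
We also claim that on such an event, for all $m\le m_1$ and $B\in\Z^\perp$,
\begin{equation}
\|P_{jj}\|\le2m_1/n,\qquad |PBP|^2\le Cm_1n^{-1/4}|B|^2 . \label{good2}
\end{equation}

The proof uses one stability estimate three times. Let
$0\le\rho_0<\rho_1<\rho\le1$. Let $w_m$ be a vector of fixed dimension, determined
by the exposed rows and equal to zero at its initial step. Suppose that, before
some stopping time and as long as $|w_m|\le m^{-\rho_1}$,
\begin{equation}
w_{m-1}=w_m+\frac{b_m}m+O(m^{-1-\rho})+\mbox{noise of size }m^{-1/2-\rho},
\label{stab}
\end{equation}
where $|b_m|\le C|w_m|$ and $(w_m,b_m)\le\rho_0|w_m|^2$. {\it Then, with
overwhelming probability, $|w_m|\le m^{-\rho_1}$ for all $m\ge m_1$ up to and
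including the stopping time.}

To see this, put $u_m=m^{2\rho_1}|w_m|^2$ and $\rho'=\rho-\rho_1$, and stop when
$u_m>1$. For large $m$ we have $(1-1/m)^{2\rho_1}(1+2\rho_0/m)\le1$. Squaring
(\ref{stab}) then gives
\[
u_{m-1}-u_m\le O_*(m^{-1-\rho'})+\mbox{noise of size }m^{-1/2-\rho'} .
\]
By the inequalities of Minkowski and Burkholder, the maximum of the stopped $u_m$
over $m\ge m_1$ has all its $L^p$ norms $O(m_1^{-\rho'})$. Markov's inequality
finishes the argument.

At a regular step $P_{m-1}=P-\Pi$, with $\Pi=PX^TS^{-1}XP$. By (\ref{quad}),
\begin{equation}
S/m=1+K\delta+\mbox{noise},\qquad XPBPX^T/m=KTB+\mbox{noise}, \label{two}
\end{equation}
both noises being of size $m^{-1/2}$ for bounded $B$. While $|\delta|\le m^{-\theta}$,
the event $\|S/m-1\|>1/2$ has probability $O(m^{-p})$ for every $p$, and it contains
the irregular steps. On it we use only that $\Pi=P-P_{m-1}$ is a projector of rank
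at most $d$. Outside it we expand $S^{-1}$ to second order around its mean.

{\it First application.} Let $B\in\Z^\perp$. Since $\tr KTB=(Q,B)=(\delta,B)$ and
$|\delta|^2\le1/m$,
\[
\tr B\Pi=\tr S^{-1}XPBPX^T=(\delta,B)-(\Lambda\delta,T^\circ B)+O(1/m)
+\mbox{noise of size }m^{-1/2}.
\]
Now $(m-1)(Q_{m-1},B)=m(Q,B)-\tr B\Pi$. So the component of $Q$ in $\Z^\perp$,
which is $\delta$ until the first irregular step, obeys (\ref{stab}) with $\rho=1$
and $b_m=T^\circ\Lambda\delta$. As $\|T^\circ\Lambda\|\le\lambda(1+m^{-\theta})$, we may
take $\lambda<\rho_0<\rho_1=\theta$. This proves the first bound in (\ref{good}) and
the regularity of the steps. In the next two applications we stop as soon as
either of these fails.

{\it Second application.} We have
\[
|P_{m-1}BP_{m-1}|^2=|PBP|^2-\tr\Pi BPB^T-\tr\Pi B^TPB+|\Pi B\Pi|^2 .
\]
Use (\ref{two}), and (\ref{quad}) with $M=PBPB^TP$ and $M=PB^TPBP$. Up to
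$O(m^{-\theta})$ and a noise of size $m^{-1/2}$, each of the two traces equals
$(B,TB)$ and the last term equals $|KTB|^2$. For $B\in\Z^\perp$ the latter is
$(T^\circ B,\Lambda T^\circ B)+O(|\delta|^2)$. We obtain the Riccati equation
\begin{equation}
T^\circ_{m-1}=T^\circ+\frac{T^\circ\Lambda T^\circ-T^\circ}m+O(m^{-1-\theta})
+\mbox{noise of size }m^{-3/2}. \label{ric}
\end{equation}
Since $\alpha\,d\bar T/d\alpha=\bar T-\bar T\Lambda\bar T$, the map $\bar T$ obeys the
same recursion with an error $O(n^{-2})$. Both maps equal $1$ at $m=n$. Hence
$w=T^\circ-\bar T$ obeys (\ref{stab}) with $\rho=\theta$ and
\[
b_m=-w+T^\circ\Lambda w+w\Lambda\bar T,\qquad (w,b_m)\le(2\lambda-1+o(1))|w|^2 .
\]
As $2\lambda-1<\lambda<\theta$, we may take $\rho_1=\lambda$. This is the second bound
in (\ref{good}).

{\it Third application.} Let $M\ge0$ be determined at some step $m'$, and put
$y_m=\tr(P_mM)/m$ for $m\le m'$. We have $|PMP|\le my_m$ and $\tr M\Pi\le my_m$. By
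(\ref{quad}), the variable $\tr M\Pi$ is $O_*(y_m)$ and its mean is
$y_m(1+O(m^{-1/2}))$. So $y_m/y_{m'}-1$ obeys (\ref{stab}) with $b_m=0$ and
$\rho=1/2$. It follows that
\begin{equation}
y_m=y_{m'}\big(1+O(m^{-1/3})\big),\qquad m_1\le m\le m', \label{lin}
\end{equation}
which is also true if $y_{m'}=0$.

Take $m'=n$ and $M=zz^T$, with $z$ supported in the $j$-th block. Polarisation,
which needs $O(n)$ choices of $z$ in all, gives the last estimate in (\ref{good}).
The first bound in (\ref{good2}) follows, because $P$ decreases as rows are
exposed. Next take $m'=\lfloor\sqrt n\rfloor$ and $M=BP_{m'}B^T$, with $B$ in a basis of
$\Z^\perp$. By (\ref{good}), $y_{m'}=(B,T_{m'}B)=O(n^{-1/4})$. For $m\le m_1$,
\[
|P_mBP_m|^2\le|P_{m_1}BP_{m'}|^2=m_1y_{m_1}.
\]
With (\ref{lin}) this completes the proof of (\ref{good2}).

\medskip\noindent{\bf The first rows.} From now on $0\le{\rm Re}\,s_a\le\sigma_0$ and
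$|s|\le m_1^{1/20}$. Let $m>m_1$ and assume (\ref{good}). The matrices
$\Delta_a=S_a/m-1$ are $O_*(m^{-1/2})$, and $\E\tr\Delta_a=0$ exactly. Taylor's formula
gives
\begin{equation}
\E\varphi_m=1+\sum_{a,b}\frac{s_as_b}8\,\E\tr\Delta_a\,\tr\Delta_b
-\sum_a\frac{s_a}4\,\E\tr\Delta_a^2+O\Big(\frac{(1+|s|)^3}{m^{3/2}}\Big). \label{tay}
\end{equation}

The covariances of the entries of $S$ consist of the two Wick pairings and of
fourth cumulants. The cumulants involve only the diagonal blocks $P_{jj}$. For the
pairings, let $\xi'$ be an independent copy of $\xi$ and put
$U_{jk}=\xi P_{jk}\xi'^T$. Then
\[
\sum_{j,k}\E U_{jk}BU_{jk}^T=m\,KTK^*B ,
\]
and the mean squared norms of the $a$-th blocks of the $U_{jk}$ add up to $md_a$.
Recall also that the map $B\mapsto UBU'^T$ has trace $\tr U\,\tr U'$, and that the
map $B\mapsto(UBU^T)^T$ has trace $\tr U^2$.

Write $\Tr_{ab}$ for the trace on the $(a,b)$ block. Using the estimate of $P_{jj}$,
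and $|\E\Delta_a|^2\le|\delta|^2\le m^{-3/2}$, we get
\begin{align}
\E\tr\Delta_a\,\tr\Delta_b&=\frac2m\,\Tr_{ab}(K^*KT)+\frac{\kappa_{ab}}n
+O(n^{-1}m^{-1/3}),\\
\E\tr\Delta_a^2&=\frac{d_a+\Tr_{aa}(\tau K^*KT)}m+\frac{\kappa'_a}n
+O(n^{-1}m^{-1/3}+m^{-3/2}).
\end{align}

The same formulae hold for the gaussian row $X^0$ and the same $P$, with $K^0$ in
place of $K$ and without cumulants. Subtract them. The traces over $\Z$ cancel, and
in the traces over $\Z^\perp$ we replace $T^\circ$ by $\bar T$. Up to the errors already
written, $\E\varphi_m-\varphi_m^0$ is then equal to
\[
q_m=\sum_{a,b}\frac{s_as_b}8\Big[\frac{\kappa_{ab}}n+\frac2m\Tr_{ab}(\Lambda\bar T)\Big]
-\sum_a\frac{s_a}4\Big[\frac{\kappa'_a}n+\frac1m\Tr_{aa}(\tau\Lambda\bar T)\Big].
\]
Since $q_m=O((1+|s|)^2/n)$, we may put $h_m=\varphi_m^0e^{q_m}$ and conclude that
\begin{equation}
|\E\varphi_m-h_m|\le\epsilon_m,\qquad
\epsilon_m=Cm_1^{1/4}\big(m^{-3/2}+n^{-1}m^{-1/3}\big). \label{step}
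\end{equation}
The sum of these $\epsilon_m$ is $O(m_1^{-1/4})$. Moreover
\[
\int_0^1\Lambda(1-\Lambda+\alpha\Lambda)^{-1}d\alpha=-\log(1-\Lambda),
\]
so that
\begin{equation}
\sum_{m>m_1}q_m=q(s)+O\big((1+|s|)^2m_1/n\big). \label{sum}
\end{equation}

\medskip\noindent{\bf The last rows.} Let $m\le m_1$ and assume (\ref{good2}). Write
$P=NN^T$, where $N$ is an $nd\times md$ isometry with block rows $N_j$. Then $S=YY^T$
with $Y=XN$. This is a sum of $n$ independent centred terms, and
$\sum_j|N_j|^3\le Cm_1^{3/2}n^{-1/2}$. Its covariance is determined by
\[
\E Y^TBY=N^T(K^*B)N .
\]
For $Y^0=X^0N$ one replaces $K^*$ by $K^0$. Since $K^*B-K^0B\in\Z^\perp$, the two
covariances differ entry by entry by $O(m_1^{1/2}n^{-1/8})$.

Replace the $n$ terms one at a time by gaussian terms with the same covariance, as
in Lindeberg's method, and then interpolate between the two gaussian covariances.
If the partial derivatives of $f$ of orders two and three are bounded by $b$, this
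gives
\begin{equation}
|\E f(Y)-\E f(Y^0)|\le C\,b\,m_1^Cn^{-1/8}. \label{lind}
\end{equation}

Let $\chi$ be a smooth cutoff with values in $[0,1]$. We take it equal to one when
$\det(S/m)\ge2\eta$ and $\tr S/m\le1/\eta$, and zero when $\det(S/m)\le\eta$ or
$\tr S/m\ge2/\eta$. Both $\chi$ and $\chi\varphi_m$ satisfy the hypothesis of
(\ref{lind}) with $b=(m_1/\eta)^C$. By section 3, $\E(1-\chi)\le C\eta^c$ for $Y^0$. By
(\ref{apr}), $\E|\varphi_m|(1-\chi)\le C(\E(1-\chi))^{1/2}$ for both $Y$ and $Y^0$.
Therefore
\[
|\E\varphi_m-\varphi_m^0|\le C\big[(m_1/\eta)^Cn^{-1/8}+\eta^c\big]^{1/2},
\]
with exponents that do not depend on $\varepsilon$. Take $\eta$ to be a small negative
power of $n$. Then fix $\varepsilon$ so small that the right side is at most
$Cm_1^{-2}$. The inequality in (\ref{step}) now holds also for $m\le m_1$, with
$h_m=\varphi_m^0$ and $\epsilon_m=Cm_1^{-2}$.

\medskip\noindent{\bf The product.} Expectations are now unconditional. Let $W_m$
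be $\prod_{m'>m}\varphi_{m'}$ if none of the bounds (\ref{good}), (\ref{good2}) has
failed for $P_n,\dots,P_m$, and zero otherwise. Note that $W_m=0$ after an irregular
step. By (\ref{step}), (\ref{apr}) and the Schwarz inequality, for every $p$,
\begin{equation}
|\E W_{m-1}-h_m\E W_m|\le\epsilon_m\,\E|W_m|+O(n^{-p}). \label{rec}
\end{equation}

Put $\sigma={\rm Re}\,s$, so that $|W_m(s)|=W_m(\sigma)$. The numbers $h_m(\sigma)$ are
bounded away from zero, and their partial products lie between $n^{-C}$ and $n^C$.
Applying (\ref{rec}) at $\sigma$ gives $\E|W_m|\le C\prod_{m'>m}h_{m'}(\sigma)$. From
(\ref{step}) at $s$ and at $\sigma$ we also have $|h_m(s)|\le h_m(\sigma)+2\epsilon_m$.
Iterating (\ref{rec}) at $s$, we find
\[
\Big|\E W_0-\prod_mh_m(s)\Big|\le Cm_1^{-1/4}\prod_m\varphi_m^0(\sigma).
\]
Finally $\E W_0$ differs from $\E\prod_m\varphi_m$ by $O(n^{-p})$. Together with
(\ref{sum}), (\ref{prod}) and (\ref{prod0}), this proves (\ref{main}).

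\section{The probability law.}

By (\ref{fac}), the theorem gives
\begin{equation}
\E e^{s\ell}=e^{\hat q(s)}\,\E e^{s\ell_0}+O\big(n^{-c}\,\E e^{\ell_0{\rm Re}\,s}\big)
\label{one}
\end{equation}
for bounded ${\rm Re}\,s\ge0$ and $|{\rm Im}\,s|\le n^c$. For real $s>0$ this is (i). At
$s=0$ it says that $\det A=0$ has probability $O(n^{-c})$. Taking $s=itV^{-1/2}$ and
using (\ref{modg}) proves (ii).

We shall use Selberg's functions \cite{Va}. For an interval $I$ and $t_0>0$, they are
integrable functions $f_-\le1_I\le f_+$ whose Fourier transforms vanish outside
$[-t_0,t_0]$, with $\int(f_+-f_-)\le C/t_0$.

For (iii), put $\sigma_+=\max(\sigma,0)$. Let $f$ be a fixed integrable function whose
Fourier transform has compact support. Apply Fourier inversion, with (\ref{one}) and
(\ref{modg}) on the line $s=\sigma_++it$. The integral concentrates on
$t=O(V^{-1/2})$, and $V(\sigma_+-\sigma)^2$ is bounded. We get, uniformly in $\sigma$,
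\[
\E e^{\sigma_+(\ell-x)}f(\ell-x)=e^{\hat q(\sigma_+)}\Psi(\sigma_+)\,
\frac{e^{-V\sigma^2/2}}{\sqrt{2\pi V}}\Big(\int f+o(1)\Big).
\]
By Selberg's functions this extends to step functions $f$, and then by monotonicity
to $f(y)=e^{-\sigma_+y}1_J(y)$. The same formula holds for $\ell_0$ without the factor
$e^{\hat q}$. Dividing gives (\ref{loc}). This is the usual passage from (\ref{modg}) to
a local limit theorem \cite{KN}.

For (iv), the characteristic functions of $\ell+Z$ and $\ell_0+Z'$ differ by $O(n^{-c})$
for $|t|\le t_0=n^c$. The variable $\ell_0$ has a uniformly bounded density, since it
contains a multiple of $\log\chi^2_{\beta_1}$ as an independent summand. If $|I|\le n$,
the Fourier transforms of $f_\pm$ have $L^1$ norm $O(\log n)$. So the probabilities of
$I$ under the two laws differ by $O(n^{-c}\log n)$. As $\ell_0+Z'$ has variance
$O(\log n)$, one such interval carries all its mass except $O(1/n)$. This proves
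(\ref{kol}), with a smaller $c$.

\medskip\noindent{\bf Densities.} Assume now the additional hypothesis in (iv). It
passes to linear images of $\xi$, hence to the block diagonal matrix of sections 3
and 4, whose span we again call $\V$. Consider the last step $m=1$, under
(\ref{good2}) and after regular steps. Choose the isometry $N$ to intertwine the
actions of $\Z$. Then $Y=XN$ lies in the space $\cal E$ of $d\times d$ matrices
commuting with $\Z$, and $Y^0$ has the law of $\xi^0$, a non-degenerate gaussian law on
$\cal E$.

For $t\in\cal E$ we have $(t,Y)=\sum_j(t_j,X_j)$, where $t_j$ is the projection of
$tN_j^T$ on $\V$. By (\ref{good2}), $|t_j|^2\le n^{-1/2}|t|^2$. Since the covariance of
$Y$ is close to that of $Y^0$, we also have $\sum_j|t_j|^2\ge c|t|^2$.

The law of each block $X_j$ is a mixture in which a smooth compactly supported density
on $\V$ has a fixed positive weight. The characteristic function of that density has
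modulus at most $(1+c|t|^2)^{-1}$. Let $\cal I$ be the random set of indices at which it
is chosen. Apply Chebyshev's inequality to the coefficients of the quadratic form
$\sum_{j\in\cal I}|t_j|^2$. Outside an event of probability $O(n^{-1/2})$, depending only
on $\cal I$, this form is at least $c|t|^2$.

Discard that event. By concavity of the logarithm, the Fourier transform of what
remains of the law of $Y$ has modulus at most $(1+cn^{-1/2}|t|^2)^{-c\sqrt n}$. For $|t|$
below a small power of $n$, (\ref{lind}) shows that it is within $O(n^{-c})$ of the
transform for $Y^0$. By Fourier inversion the two densities differ uniformly by a
negative power of $n$. Since $Y^0$ has gaussian tails, the same is true of the total
variation distance.

Up to an error $O(n^{-c})$ in total variation we may therefore write $\ell=\ell'+\omega$
and $\ell_0=\ell_0'+\omega$. Here the primed terms come from the first $n-1$ block rows,
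and $\omega$ is the independent contribution of a last gaussian block row. Omitting the
factor $m=1$ in section 4 shows that (\ref{kol}) holds for $\ell'$ and $\ell_0'$. By
(\ref{chi}), $\omega$ has a fixed density of bounded variation. So the densities of
$\ell'+\omega+Z$ and $\ell_0+Z'$ differ uniformly by $O(n^{-c})$. Integrating over an
interval of length $n^{c/2}$ around $\E\ell_0$, and using Chebyshev's inequality for
$\ell_0+Z'$ outside it, completes the proof of (iv).

\medskip\noindent{\bf Examples.} For real scalars $\Z^\perp=0$ and
$\kappa_{11}=\kappa_1'=m_4-3$, which gives (\ref{ex1}).

For quaternions, $H^T$ is the adjoint of the matrix $\bar H$ of conjugate elements, so
$\det H^T=\det\bar H$. Let $\xi_1$ and $\xi_2$ be left multiplication by $h$ and by
$\bar h$. Both are irreducible, with $\beta=4$ and $\Lambda_{11}=\Lambda_{22}=0$. The maps
$x\mapsto pxp'$ span the real $4\times4$ matrices, and $K_{12}$ acts on them by replacing
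$p$ with $\E hph=-\bar p/2$. So $\xi_1$ and $\xi_2$ are inequivalent, and
$\Lambda_{12}=1/4$ on a space of dimension $16$; the same holds for $\Lambda_{21}$. Also
$\kappa_{ab}=16\kappa$ and $\kappa'_a=4\kappa$. Since $D_1=(\det H)^4$ and
$D_2=(\det H^T)^4$, the choice $s_1=s/4$, $s_2=t/4$ in (\ref{q}) gives (\ref{ex2}).

For octonions, $\xi$ is irreducible because $\V U=\R^8$ for every $U\ne0$. Left
multiplications by the seven imaginary units are anticommuting antisymmetric orthogonal
matrices. Their products of $k=0,1,2,3$ distinct factors form an orthogonal basis of the
$8\times8$ matrices. On such a product $K$ has the eigenvalue $[1+(-1)^k(7-2k)]/8$, that is
$1,-\frac12,\frac12,0$. Hence $\beta=1$. The map $\Lambda$ equals $1/4$ on the $28$
dimensions with $k=1,2$, where $\tau=-1$, and vanishes elsewhere. The cumulants are zero, so
$q(s)=7(s^2+s)\log(4/3)$, which is (\ref{ex3}).

\end{document}
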